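# Second-Order Bias Bounds for Unadjusted Leapfrog Sampling of ReLU Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior of a ReLU network has a discontinuous log-density gradient, and the leapfrog integrator makes an energy error of order $h$ when it crosses a discontinuity. We prove that the sampling bias nevertheless has order two. For unadjusted leapfrog with partial velocity refreshment at every step, the total variation error of the position law is $\widetilde O(h^2)$ and its squared Hellinger error is $\widetilde O(h^3)$. The result needs no convexity, no smoothing and no detection of the discontinuities. Under a confinement condition it gives total variation accuracy $\varepsilon$ in $\widetilde O(\varepsilon^{-1/2})$ gradient evaluations for a fixed model, and in $\widetilde O(n^{1/3}\varepsilon^{-2/3})$ evaluations for its $n$-fold product. For an arbitrary Lipschitz potential we bound the error by $h$ times an $L^1$ modulus of continuity of the force, with explicit polynomial coefficients. Lower bounds show that the exponents of $h$ are optimal.

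## 1 Introduction

We consider sampling from
$$\mu(\mathrm dx)\propto e^{-U(x)}\,\mathrm dx,\qquad x\in\mathbb R^d,$$
where $U$ is locally Lipschitz, possibly nonconvex, and has a gradient $b$ with jumps. Bayesian ReLU networks are the main example. Hinge losses, quantile losses and $\ell_1$ penalties give others.

Fix a step size $h$ and a friction $\gamma>0$, and put $\eta=e^{-\gamma h}$ and $\sigma^2=1-\eta^2$. The unadjusted form of generalized Hamiltonian Monte Carlo (HMC) [13] alternates a partial velocity refreshment with one leapfrog step:
$$
\begin{aligned}
u_{k+1}&=\eta v_k+\sigma\xi_{k+1}-\tfrac h2b(x_k),\qquad \xi_{k+1}\overset{\text{i.i.d.}}{\sim}N(0,I_d),\\
x_{k+1}&=x_k+hu_{k+1},\\
v_{k+1}&=u_{k+1}-\tfrac h2b(x_{k+1}).
\end{aligned}\tag{1.1}
$$
Its positions are those of the OBABO splitting of kinetic Langevin dynamics [4]. An iteration costs one new gradient.

For smooth $U$ the bias is $O(h^2)$, and one standard proof deduces this from near-conservation of energy [3]. On ReLU networks that property fails. Dinh, Ho and Nguyen [6] showed that a step across a kink has energy error $\Omega(h)$, against $O(h^3)$ for a smooth step, and concluded that Metropolis-adjusted HMC is inefficient there. We ask whether the law of the unadjusted samples also loses an order.

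### 1.1 Contribution

It does not. Let $\nu_N$ be the law of $x_N$ when $(x_0,v_0)\sim\mu\otimes N(0,I_d)$, and let $T=Nh$. For every $G$-Lipschitz potential, Theorem 3.3 gives
$$\mathrm{TV}(\nu_N,\mu)\le C\sqrt d\,\frac{G^3}{\gamma^2}\,T\,h\,\omega(h)\log^2\frac{\gamma}{hG^2},$$
where $\omega$ is an $L^1(\mu)$ modulus of continuity of $b$. Up to logarithms, the order is therefore $1$ for bounded measurable forces, $1+\theta$ for $\theta$-Hölder forces, and $2$ for forces of bounded variation.

Theorem 3.4 allows polynomial growth and covers ReLU networks of any depth. It gives total variation error $\widetilde O(Th^2)$ and squared Hellinger error $\widetilde O(T^2h^3)$. Under a confinement condition, Theorem 3.5 transfers these bounds to the invariant law and derives the iteration counts in the abstract. Proposition 3.6 gives matching lower bounds in $h$.

**Proof strategy.** We pair the one-step defect of the target with a Poisson solution of the numerical chain. The leading part of the defect is a trapezoidal quadrature error. It has mean zero with respect to the time at which a kink is met within the step (Section 4.2). To use this cancellation, we need the Poisson solution to be nearly Lipschitz in position along the flight. We prove this after averaging over the velocity: a longer flight reaches the same position as a dilated velocity, and a small dilation changes a Gaussian average little (Section 5.3). The argument then needs regularity only in the velocity, which the refreshment supplies for any bounded force (Section 5.2).

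### 1.2 Related Work

**Leapfrog on smooth and nonsmooth targets.** Second-order bias for smooth potentials is proved in [3, 5, 14]. On $n$-fold products, Metropolis-adjusted leapfrog uses steps of size $n^{-1/4}$ in the smooth case [2], while the analysis of [6] prescribes $n^{-1/2}$ for ReLU factors. Our results are consistent with [6], because the acceptance rate depends on the absolute energy error and cannot use its cancellation. Without the acceptance step, a step size of nearly $n^{-1/3}$ suffices. Methods that locate each crossing, such as [19], need more than a gradient oracle.

**Unadjusted schemes with discontinuous forces.** The highest bias order we know of in this setting is one. Bencheikh and Jourdain [1] prove total variation order $1/2$ for the nondegenerate Euler scheme with bounded drift, and nearly order $1$ under a condition on its divergence. Hao, Lê and Ling [12] obtain order $1/2$ for kinetic equations with singular drift. The kinetic analysis in [15] permits discontinuous stochastic gradients but assumes continuity on average. Nonconvex subgradient Langevin sampling is treated in [17].

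For strongly convex composite potentials, Xin and Zhang [21] prove near-first-order Wasserstein bias for Moreau–Yosida Langevin sampling, with $\widetilde O(\varepsilon^{-1})$ iterations. Like them, we test a stationary residual against a Poisson solution (see also [18]), control curvature only in mean, and expand over finitely many force-free steps at a logarithmic cost. Our dilation estimate is related to velocity averaging [8] and to the mixture lemma [16] of kinetic theory.

**Other samplers.** Proximal samplers with rejection steps achieve polylogarithmic dependence on $1/\varepsilon$ for Lipschitz potentials [7, 9]. Our results concern the classical recursion (1.1) and are not oracle complexity bounds over all algorithms.

## 2 Preliminaries

### 2.1 Distances and norms

We identify absolutely continuous measures with their densities and write $\nu(f)=\int f\,\mathrm d\nu$. The standard Gaussian density is $\varphi$, and $B_R$ is the closed ball of radius $R$ about the origin. Set
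$$\mathrm{TV}(\nu,\mu)=\tfrac12\|\nu-\mu\|_1,\qquad \mathrm H^2(\nu,\mu)=\int(\sqrt\nu-\sqrt\mu)^2 .$$
Then $\mathrm{TV}\le\mathrm H$ and $\mathrm H^2\le2\,\mathrm{TV}$, and $\mathrm H^2$ is subadditive over products. For a Borel function $f(x,u)$, put
$$\|f\|_\sharp=\|f\|_\infty+\mathrm{Lip}_u(f),$$
where $\mathrm{Lip}_u$ is the Lipschitz constant in $u$, uniformly in $x$. This norm requires no regularity in $x$.

### 2.2 A modulus of the force

Throughout, $b$ is a Borel field equal to $\nabla U$ almost everywhere. With $\|\cdot\|_*$ the nuclear norm, define
$$\omega(h)=\inf_{\Phi\in C^1}\int\big(|b-\Phi|+h\|\nabla\Phi\|_*\big)\,\mathrm d\mu .\tag{2.1}$$
If $|b|\le G$, then $\Phi=0$ gives $\omega\le G$. If $b$ is $\theta$-Hölder, mollification at scale $h$ gives $\omega(h)=O(h^\theta)$.

If $U$ is convex and $G$-Lipschitz, then $\omega(h)\le hG^2$. Indeed, every mollification $\Phi$ of $b$ satisfies $\mu(\|\nabla\Phi\|_*)=\mu(\operatorname{div}\Phi)=\mu(\langle\Phi,b\rangle)\le G^2$.

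### 2.3 The chain and its force-free version

Put $u_0=v_0+\frac h2b(x_0)$ and $\beta=h(1+\eta)/2$. Then (1.1) becomes
$$u_{k+1}=\eta u_k-\beta b(x_k)+\sigma\xi_{k+1},\qquad x_{k+1}=x_k+hu_{k+1}.\tag{2.2}$$
Let $Q$ be the transition operator of (2.2), and let $S$ be that of the *free chain*, in which $b=0$. We always have $\gamma h\le1/2$, so $\sigma^2\ge\gamma h$ and
$$Qf(x,u)=Sf(x,u-\alpha b(x)),\qquad \alpha=\beta/\eta\le2h.\tag{2.3}$$
The free chain is explicit:
$$S^kf(x,u)=\mathbb Ef(x+a_ku+X_k,\ \eta^ku+Y_k),\tag{2.4}$$
where
$$a_k=h\sum_{j=1}^k\eta^j,\qquad X_k=\sigma h\sum_{i=0}^{k-1}(1+\dots+\eta^i)\xi_{k-i},\qquad Y_k=\sigma\sum_{i=0}^{k-1}\eta^i\xi_{k-i}.$$
If $\gamma kh\le1$, then $kh/e\le a_k\le kh$.

Define $m_\pm(x,u)=\mu(x)\varphi(u\mp\frac h2b(x))$. We call $(x_0,v_0)\sim\mu\otimes\varphi$ the *exact start*. Under it, $(x_0,u_0)\sim m_+$ and $(x_0,u_1)\sim m_-$. For $x'=x+hu$, expanding the squares gives
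$$m_+(x',u)=m_-(x,u)\,e^{-D(x,u)-D'(x,u)},\tag{2.5}$$
where
$$D=U(x')-U(x)-\tfrac h2\langle u,b(x)+b(x')\rangle,\qquad D'=\tfrac{h^2}8\big(|b(x')|^2-|b(x)|^2\big).$$
The sum $D+D'$ is the energy error of one leapfrog step.

## 3 The Unadjusted Leapfrog Sampler

### 3.1 Problem formulation and assumptions

Our first theorem assumes only that $U$ is Lipschitz. The other two use the following conditions.

**Assumption 3.1 (Finite curvature along lines).** The potential $U$ is locally Lipschitz, and there are $c_0,C_0,r>0$ such that, for all $R\ge1$:

1. $U(x)\ge c_0|x|-C_0$ for every $x$;
2. $|b|\le C_0R^r$ on $B_R$;
3. on every line, the second distributional derivative of $U$ with respect to arc length is a measure whose total variation inside $B_R$ is at most $C_0R^r$.

Appendix C verifies this assumption for ReLU networks of any depth, with a Gaussian or Laplace prior and with squared or cross-entropy loss.

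**Assumption 3.2 (Confinement).** One has $U=U_0+U_1$, where $\nabla U_0$ is Lipschitz, $\langle x,\nabla U_0(x)\rangle\ge m|x|^2-C$ for some $m>0$, and $b-\nabla U_0$ is bounded.

With a Gaussian prior, both assumptions hold for hinge and quantile losses and for $\ell_1$ penalties. They also hold for one-hidden-layer ReLU classifiers with fixed output weights, and for any ReLU network whose weights are clipped to a box before evaluation. Some growth restriction is needed for an invariant law, because explicit schemes can be transient under superlinear forces.

### 3.2 Main results

**Theorem 3.3 (Lipschitz potentials).** There are universal $c,C>0$ with the following property. Let $U$ be $G$-Lipschitz on $\mathbb R^d$ or on a flat torus, with $e^{-U}$ integrable, $|b|\le G$ and $0<\gamma\le G$. Suppose that
$$h\le c\min\Big\{\frac\gamma{G^2},\frac1{G\sqrt d}\Big\},\qquad T=Nh\ge\frac\gamma{G^2},\tag{3.1}$$
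and put $\ell=\log(\gamma/(hG^2))$. Then every Borel $f$ with $\|f\|_\sharp\le1$ satisfies
$$|m_+(Q^Nf)-m_+(f)|\le C\sqrt d\,\frac{G^3}{\gamma^2}\,T\,h\,\omega(h)\,\ell^2.\tag{3.2}$$
In particular, the right-hand side bounds $\mathrm{TV}(\nu_N,\mu)$ under the exact start.

The condition $\gamma\le G$ can always be met by increasing $G$.

From now on, $L=\log(1/h)$. We write $A\lesssim B$ if $A\le CL^pB$ for all sufficiently small $h$. Here $C$ and the threshold on $h$ depend on the model and on $\gamma$, while $p$ depends only on $r$.

**Theorem 3.4 (Second order across kinks).** Under Assumption 3.1, with the exact start and $1\le T=Nh\le h^{-1/2}$,
$$\mathrm{TV}(\nu_N,\mu)\lesssim Th^2,\qquad \mathrm H^2(\nu_N,\mu)\lesssim T^2h^3 .$$

**Theorem 3.5 (Invariant law and complexity).** Under Assumptions 3.1 and 3.2, the chain has a unique invariant law for all sufficiently small $h$. Its position marginal $\mu_h$ satisfies
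$$\mathrm{TV}(\mu_h,\mu)\lesssim h^2,\qquad \mathrm H^2(\mu_h,\mu)\lesssim h^3 .$$
For a fixed model and a fixed starting point, a suitable constant step size gives total variation error at most $\varepsilon$ after $\widetilde O(\varepsilon^{-1/2})$ iterations. For the target $\mu^{\otimes n}$, with every block started at that point, $\widetilde O(n^{1/3}\varepsilon^{-2/3})$ iterations suffice.

**Proposition 3.6 (Optimality of the exponents).** Work on the circle $\mathbb R/2\pi\mathbb Z$, with $\gamma=1$, $N=\lfloor1/h\rfloor$ and the exact start. For all sufficiently small $h$:

(a) For each $\theta\in[0,1]$, there is a potential whose derivative has supremum and $\theta$-Hölder seminorm at most $1$, and for which $\mathrm{TV}(\nu_N,\mu)\ge ch^{1+\theta}L^{-6}$.

(b) There is a piecewise linear potential whose derivative has supremum and total variation at most $1$, and for which $\mathrm{TV}(\nu_N,\mu)\ge ch^2L^{-7}$ and $\mathrm H^2(\nu_N,\mu)\ge ch^3L^{-14}$.

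These potentials depend on $h$, so the proposition concerns the worst case over each class. It is proved in Appendix D.

## 4 Proof of the Main Results

We state four estimates, bound the stationary residual, and then deduce the three theorems.

### 4.1 The analytic estimates

For a bounded Borel function $W$, define its *ray oscillation*
$$\Delta(W)=\sup_{y,s,p}\Big|\int p(u)\,\big[W(y+su,u)-W(y,u)\big]\varphi(u)\,\mathrm du\Big|.$$
The supremum runs over all positions $y$, all $s\in[0,h]$, and all homogeneous polynomials $p$ of degree one or two with $\|p\|_{L^2(\varphi)}\le1$. The map $\Delta$ is a seminorm.

**Lemma 4.1 (Averaging along rays).** If $k\ge0$ and $\gamma kh\le1$, then
$$\Delta(S^kW)\le\frac{C\sqrt d}{k+1}\|W\|_\sharp .$$

**Lemma 4.2 (Poisson regularity).** In the setting of Theorem 3.3, let
$$\psi=h\sum_{n=0}^{N-1}Q^nf,\qquad w=\frac{\psi-S\psi}h,\qquad M=\Big\lfloor\frac{c_1\gamma}{hG^2}\Big\rfloor,$$
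where $c_1\le1$ is a small universal constant. Then
$$\psi=S^M\psi+h\sum_{k=0}^{M-1}S^kw,\tag{4.1}$$
and
$$\|\psi\|_\sharp\le\frac{CTG}\gamma,\qquad\|w\|_\sharp\le\frac{CT\ell G^3}{\gamma^2}.$$

We take $c\le c_1/2$ in (3.1), so that $2\le M\le N$ and $\gamma Mh\le1$. Both lemmas are proved in Section 5, with universal constants.

**Lemma 4.3 (Energy error along a path).** In the setting of Theorem 3.4, let $R=C_1L$ with $C_1$ sufficiently large. Then $\mathbb P(\max_{k\le N}|x_k|>R)\le h^5$. Moreover,
$$\nu_N-\mu=a\mu+\rho$$
for functions with $\|a\|_\infty\lesssim Th$ and $\|\rho\|_1\le2h^5$.

**Lemma 4.4 (Ergodicity).** Under Assumption 3.2, for all small $h$, the chain (2.2) has a unique invariant law $m_h$, and
$$\mathrm{TV}(\delta_zQ^N,m_h)\le C(1+|z|^2)e^{-cNh}.$$
The constants depend on the model and on $\gamma$, but not on $h$.

These two lemmas are proved in Appendices A and B.

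### 4.2 The stationary residual

**Proposition 4.5.** Let $U$ be $G$-Lipschitz, with $|b|\le G$ and $hG\sqrt d\le1$. Every bounded Borel $\psi$ satisfies
$$|m_+(Q\psi)-m_+(\psi)|\le Ch\,\omega(h)\big[\Delta(\psi)+hG\sqrt d\,\|\psi\|_\infty\big].$$

*Proof.* Write $x'=x+hu$. The velocity update maps $m_+$ to $m_-$, and the flight preserves Lebesgue measure. Hence
$$m_+(Q\psi)-m_+(\psi)=\iint\psi(x',u)\,\big[m_-(x,u)-m_+(x',u)\big]\,\mathrm dx\,\mathrm du.\tag{4.2}$$

*Linearization.* Put $\Gamma(u)=hG(1+|u|)e^{3hG|u|}$. Gaussian concentration and $hG\sqrt d\le1$ give
$$\|\Gamma(u)e^{hG|u|}\|_{L^2(\varphi)}\le ChG\sqrt d.\tag{4.3}$$
We have $m_-=\mu\varphi e^{-A}$, where $A=\frac h2\langle u,b(x)\rangle+\frac{h^2}8|b(x)|^2$. By (2.5),
$$m_-(x,u)-m_+(x',u)=\mu(x)\varphi(u)(D+D')\int_0^1e^{-A-t(D+D')}\,\mathrm dt.$$
Here $|A|+|D|+|D'|\le hG(3|u|+1)$ and $|D'|\le\frac14h^2G|b(x')-b(x)|$. Therefore
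$$\big|m_-(x,u)-m_+(x',u)-\mu(x)\varphi(u)D\big|\le C\mu(x)\varphi(u)\Gamma(u)\big(|D|+h|b(x')-b(x)|\big).\tag{4.4}$$

*The quadrature error.* Fix $\Phi\in C^1$ such that $q=|b-\Phi|+h\|\nabla\Phi\|_*$ is $\mu$-integrable. Define
$$p_1(y,u)=\langle b(y)-\Phi(y),u\rangle,\qquad p_2(y,u)=h\langle u,\nabla\Phi(y)u\rangle,$$
and define signed measures on $[0,h]$ by
$$\vartheta_1=\frac{\mathrm ds}h-\frac{\delta_0+\delta_h}2,\qquad\vartheta_2=\frac{(h/2-s)\,\mathrm ds}{h^2}.$$
Both have mass zero and total variation at most $2$.

For almost every $(x,u)$ we have $U(x')-U(x)=\int_0^h\langle u,b(x+su)\rangle\,\mathrm ds$. Split $b=(b-\Phi)+\Phi$ and integrate the second part by parts in $s$. This gives
$$D(x,u)=h\sum_{j=1}^2\int p_j(x+su,u)\,\vartheta_j(\mathrm ds).\tag{4.5}$$
We also have
$$|b(x')-b(x)|\le|b-\Phi|(x')+|b-\Phi|(x)+\int_0^h|\nabla\Phi(x+su)u|\,\mathrm ds.\tag{4.6}$$
By the singular value decomposition, $p_1(y,\cdot)$, $p_2(y,\cdot)$ and $u\mapsto h|\nabla\Phi(y)u|$ all have $L^2(\varphi)$ norm at most $\sqrt3\,q(y)$.

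*The remainder.* Insert (4.5) and (4.6) into the right-hand side of (4.4). In each term, substitute $y=x+su$ and use $\mu(y-su)\le e^{hG|u|}\mu(y)$. Cauchy–Schwarz in $u$ and (4.3) show that the right-hand side of (4.4) has integral at most $Ch^2G\sqrt d\,\mu(q)$.

*The main term.* By (4.5), the contribution of $\mu\varphi D$ to (4.2) is
$$h\sum_{j=1}^2\int\vartheta_j(\mathrm ds)\iint p_j(y,u)\,\psi(y+(h-s)u,u)\,\mu(y-su)\varphi(u)\,\mathrm du\,\mathrm dy.$$
Since $|\mu(y-su)-\mu(y)|\le\Gamma(u)\mu(y)$, replacing $\mu(y-su)$ by $\mu(y)$ costs at most $Ch^2G\sqrt d\,\mu(q)\|\psi\|_\infty$. After this replacement we may subtract $\psi(y,u)$ from $\psi(y+(h-s)u,u)$, because $\vartheta_j$ has mass zero. The result is at most $Ch\,\mu(q)\Delta(\psi)$ in absolute value. Taking the infimum over $\Phi$ completes the proof. ∎

### 4.3 Proof of the Lipschitz theorem

*Proof of Theorem 3.3.* Take $\psi$ from Lemma 4.2. Applying Lemma 4.1 to each term of (4.1) gives
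$$\Delta(\psi)\le C\sqrt d\Big(\frac{\|\psi\|_\sharp}M+h\|w\|_\sharp\sum_{k=1}^M\frac1k\Big)\le C\sqrt d\,\frac{G^3}{\gamma^2}\,Th\ell^2 .$$
The sum defining $\psi$ telescopes, so $Q\psi-\psi=h(Q^Nf-f)$. Proposition 4.5 and $\|\psi\|_\infty\le T$ now yield
$$|m_+(Q^Nf)-m_+(f)|\le C\omega(h)\big[\Delta(\psi)+hG\sqrt d\,T\big].$$
Since $G\le G^3/\gamma^2$, this is (3.2). For the total variation bound, take $f$ to be the indicator of a set of positions. ∎

### 4.4 Proof of the second-order theorem

*Proof of Theorem 3.4.* Take $R=C_1L$ as in Lemma 4.3, and set
$$G=C_0(R+3)^r+c_0+\gamma+1.\tag{4.7}$$
Then $G\lesssim1$.

*A Lipschitz extension.* Let $\Pi$ be the projection onto $B_{R+3}$, and put
$$\widetilde U(x)=U(\Pi x)+c_0|x-\Pi x| .$$
This potential is $G$-Lipschitz, equals $U$ on $B_{R+3}$, and is at least $c_0|x|-C_0$. Choose its force to equal $b$ on $B_{R+2}$. Its Gibbs density satisfies $\widetilde\mu(x)\le Ce^{-c_0|x|}$, with $C$ independent of $R$. For large $C_1$, both $\widetilde\mu(B_R^c)$ and $\mathrm{TV}(\widetilde\mu,\mu)$ are therefore at most $h^5$.

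*Its modulus.* Let $U_\epsilon$ be a mollification of $U$ at scale $\epsilon<1$. For each unit vector $v$ and each integer $j\ge1$, Fubini's theorem and Assumption 3.1(3) give
$$\int_{B_j}|\partial_v^2U_\epsilon|\le Cj^{r+d-1}.$$
Mixed second derivatives are linear combinations of pure ones. Summing over shells, we obtain $\widetilde\mu(\|\nabla^2U_\epsilon\|_*)\le C$.

Choose a smooth cutoff $0\le\zeta\le1$ that equals $1$ on $B_R$, is supported in $B_{R+1}$, and has $|\nabla\zeta|\le2$. Use $\Phi=\zeta\nabla U_\epsilon$ in (2.1) and let $\epsilon\to0$. The modulus of $\widetilde U$ is then at most
$$Ch+CG\,\widetilde\mu(B_R^c)\le Ch.$$

*Total variation.* For small $h$, Theorem 3.3 applies to $\widetilde U$ and gives error $\lesssim Th^2$. Couple the initial positions of the two chains maximally, and give them the same initial velocity and noise. By Lemma 4.3 they agree through step $N$ with probability at least $1-2h^5$. Hence $\mathrm{TV}(\nu_N,\mu)\lesssim Th^2$.

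*Hellinger distance.* The decomposition in Lemma 4.3 gives
$$\mathrm H^2(\nu_N,\mu)\le\int\frac{(\nu_N-\mu)^2}{\nu_N+\mu}\le\|a\|_\infty\|\nu_N-\mu\|_1+\|\rho\|_1\lesssim T^2h^3 .\qquad∎$$

### 4.5 Proof of the complexity theorem

*Proof of Theorem 3.5.* The second moment of $m_+$ is bounded uniformly in $h$. By Lemma 4.4, the exact start therefore satisfies $\mathrm{TV}(\nu_N,\mu_h)\le h^4$ at some time $T=O(L)$. Theorem 3.4 and the triangle inequalities for $\mathrm{TV}$ and $\mathrm H$ give the two bias bounds.

Choose $h$ equal to $\varepsilon^{1/2}$ divided by a suitable constant multiple of a power of $\log(e/\varepsilon)$. The bias is then at most $\varepsilon/2$. By Lemma 4.4, the convergence error is at most $\varepsilon/2$ after $O(h^{-1}\log(e/\varepsilon))$ steps.

For the product target, the blocks evolve independently, and
$$\mathrm{TV}(\mu_h^{\otimes n},\mu^{\otimes n})^2\le n\,\mathrm H^2(\mu_h,\mu)\lesssim nh^3 .$$
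Take $h=(\varepsilon^2/n)^{1/3}$ divided by a suitable logarithmic factor. After $O(h^{-1}\log(en/\varepsilon))$ steps, each block has convergence error at most $\varepsilon/(2n)$. ∎

## 5 Velocity Estimates

### 5.1 Smoothing by the free chain

We first show that, for $k\ge1$, $\gamma kh\le1$ and bounded Borel $W$,
$$|\nabla_uS^kW|\le\frac{C\|W\|_\infty}{\sqrt{\gamma kh}},\qquad\|\nabla_u^2S^kW\|_{\mathrm{op}}\le\frac{C\|W\|_\infty}{\gamma kh}.\tag{5.1}$$
We use a discrete form of the steering argument in [10]. Put
$$g_j=\Big(1-\frac jk\Big)\Big(1-\frac{3j}{k+1}\Big),\qquad 0\le j\le k.\tag{5.2}$$
Then $g_0=1$, $g_k=0$ and $\sum_{j=1}^kg_j=0$. Also $|g_j|\le2$ and $|g_j-g_{j-1}|\le5/k$. The numbers $t_j=(g_j-\eta g_{j-1})/\sigma$ therefore satisfy $\sum_jt_j^2\le49/(\gamma kh)$.

Start the free chain at $(x,u+\delta)$ and drive it with the noises $\xi_j+t_j\delta$. Its $j$th velocity differs by $g_j\delta$ from that of the chain started at $(x,u)$ with noises $\xi_j$. The two chains thus end in the same state. It follows that
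$$S^kW(x,u+\delta)=\mathbb EF(\xi_1-t_1\delta,\dots,\xi_k-t_k\delta),$$
where $F$ does not depend on $\delta$ and $|F|\le\|W\|_\infty$. Differentiating the Gaussian density once and twice in $\delta$ proves (5.1).

### 5.2 The discrete Poisson solution

*Proof of Lemma 4.2.* Identity (4.1) follows by iterating $\psi=S\psi+hw$.

*First derivatives.* For $n\ge1$, put $\chi_n=SQ^{n-1}f$. By (2.3), $\chi_n$ and $Q^nf$ have the same Lipschitz constant $\Lambda_n$ in $u$, and it is finite by (5.1). Moreover, $\|Q^nf-\chi_n\|_\infty\le2hG\Lambda_n$. Iterating $\chi_{n+1}=S\chi_n+S(Q^nf-\chi_n)$ gives
$$\chi_n=S^nf+\sum_{j=1}^{n-1}S^{n-j}(Q^jf-\chi_j).$$
For $n\le M$, (5.1) then implies
$$\Lambda_n\le\frac C{\sqrt{\gamma nh}}+ChG\sum_{j=1}^{n-1}\frac{\Lambda_j}{\sqrt{\gamma(n-j)h}}.$$
Let $\Lambda=\max_{n\le M}\sqrt{\gamma nh}\,\Lambda_n$. Since $\sum_{j=1}^{n-1}(j(n-j))^{-1/2}\le4$,
$$\Lambda\le C+CG\sqrt{Mh/\gamma}\;\Lambda\le C+C\sqrt{c_1}\,\Lambda .$$
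For small $c_1$ this gives $\Lambda\le C$.

The argument used only $\|f\|_\infty\le1$. For $n>M$ we may therefore apply it to $Q^{n-M}f$. Hence, for all $n\ge1$,
$$\Lambda_n\le\frac{C}{\sqrt{\gamma h\min(n,M)}},\qquad h\sum_{n=1}^N\Lambda_n\le C\sqrt{\frac T\gamma}+\frac{CTG}\gamma\le\frac{CTG}\gamma.\tag{5.3}$$
This proves the bound on $\|\psi\|_\sharp$. It also bounds the Lipschitz constant in $u$ of $\chi=S\psi=h\sum_{n=1}^N\chi_n$.

*Second derivatives.* From $\psi-Q\psi=h(f-Q^Nf)$ and (2.3),
$$w=f-Q^Nf+\frac{\chi(x,u-\alpha b(x))-\chi(x,u)}h.\tag{5.4}$$
Thus $\|w\|_\infty\le CTG^2/\gamma$. Subtracting $hw$ from (4.1) gives
$$\chi=S^M\psi+h\sum_{k=1}^{M-1}S^kw .$$
Applying (5.1) to each term, we find
$$\|\nabla_u^2\chi\|_{\mathrm{op}}\le\frac{CT}{\gamma Mh}+\frac{C\|w\|_\infty}\gamma\sum_{k=1}^{M-1}\frac1k\le\frac{CT\ell G^2}{\gamma^2}.$$
Returning to (5.4), we obtain
$$\mathrm{Lip}_u(w)\le1+\Lambda_N+2G\sup\|\nabla_u^2\chi\|_{\mathrm{op}}\le\frac{CT\ell G^3}{\gamma^2}.\qquad∎$$

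### 5.3 Longer flights and dilated velocities

*Proof of Lemma 4.1.* For $k=0$, use $\Delta(W)\le2\|W\|_\infty$.

Let $k\ge1$. Fix $y$, $s\in[0,h]$ and an admissible polynomial $p$ of degree $j$. Put
$$\lambda=1+s/a_k,\qquad F(u)=S^kW(y,u).$$
Then $0\le\lambda-1\le e/k$. In (2.4), the initial states $(y+su,u)$ and $(y,\lambda u)$ produce the same final position. Their final velocities differ by $(\lambda-1)\eta^ku$. Therefore
$$|S^kW(y+su,u)-F(\lambda u)|\le(\lambda-1)|u|\,\mathrm{Lip}_u(W).$$
After integration against $|p|\varphi$, this error is at most $(e/k)\sqrt d\,\mathrm{Lip}_u(W)$.

It remains to compare $I(\lambda)$ with $I(1)$, where
$$I(t)=\int p(u)F(tu)\varphi(u)\,\mathrm du=t^{-d-j}\int p(z)F(z)\varphi(z/t)\,\mathrm dz .$$
Differentiating the last expression gives
$$I'(t)=\frac1t\int p(u)F(tu)\big(|u|^2-d-j\big)\varphi(u)\,\mathrm du .$$
For $t\ge1$, Cauchy–Schwarz yields $|I'(t)|\le\sqrt{2d+4}\,\|W\|_\infty$. Integrating over $[1,\lambda]$ completes the proof. ∎

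## 6 Conclusion

Jumps in the force reduce the energy accuracy of leapfrog to first order, but the position law of (1.1) remains second-order accurate up to logarithms. For bounded and Hölder forces, the worst-case total variation order is one plus the Hölder exponent.

The proof uses a refreshment at every step, so it does not cover long deterministic trajectories between full refreshments. The constants in Theorems 3.4 and 3.5 depend on the model. In particular, we make no claim of rapid mixing for multimodal posteriors.

## Appendix A. Energy Error Along a Path

We prove Lemma 4.3, with $G$ as in (4.7). Call step $k$ *good* if $|x_{k-1}|$, $|x_k|$ and $|u_k|$ are all at most $R$. Write
$$D_k=D(x_{k-1},u_k),\qquad \overline D_k=|D_k|\,\mathbf 1\{\text{step $k$ is good}\},\qquad Z_k=|D_k|\,\mathbf 1\{\text{steps $1,\dots,k$ are good}\}.$$
We always have $Z_k\le\overline D_k\le2hGR\lesssim h$.

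### A.1 Crossings of the free chain

Evaluate the same functional $\overline D_k$ along the free chain. For $k\ge2$ and $\gamma kh\le1$, we claim that
$$\mathbb E\overline D_k\lesssim\begin{cases}h^2(kh)^{-3/2}&\text{from any initial state},\\ h/k&\text{from any position, with initial velocity of law }\varphi.\end{cases}\tag{A.1}$$

Both endpoints of step $k$ have densities. Almost surely, $U$ is therefore differentiable at both, with gradient $b$. Let $\kappa$ be the total variation measure from Assumption 3.1(3) on the line containing the step, restricted to $B_R$. Its mass is $\lesssim1$, and
$$\overline D_k\le hR\,\kappa([x_{k-1},x_k]).$$
It suffices to bound the probability that the step covers a given point of the line, conditionally on data that determine the line.

*A fixed initial state.* Put $r_i=h(1+\eta^{-1}+\dots+\eta^{-i})$. By (2.4), given $u_k$, the position $x_k$ is an isotropic Gaussian with coordinate variance
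$$\min_{t\in\mathbb R}\ \sigma^2\sum_{i=0}^{k-1}\eta^{2i}(r_i-t)^2\ge c\gamma(kh)^3.$$
The inequality holds because consecutive $r_i$ differ by at least $h$. Condition also on the component of $x_k$ orthogonal to $u_k$. This fixes the line. A given point of it is then covered with probability at most $Ch|u_k|(kh)^{-3/2}$, which proves the first bound.

*A Gaussian initial velocity.* The velocities now form a stationary Gaussian sequence with covariances $\eta^{|i-j|}I_d$. Hence
$$x_{k-1}=x_0+\zeta+a_{k-1}u_k,$$
with $\zeta$ independent of $u_k$. Conditioning on $\zeta$ and $u_k/|u_k|$ fixes the line. The step occupies the parameter interval $[a_{k-1}|u_k|,(a_{k-1}+h)|u_k|]$. Since $\log|u_k|$ has a bounded density, a given point is covered with probability at most $C\log(1+h/a_{k-1})\le C/k$. This proves (A.1).

### A.2 Restoring the force

Put $n_0=\lfloor1/(hG^2L^2)\rfloor$. For small $h$ we have $\gamma n_0h\le1$ and $(n_0h)^{-1}\lesssim1$.

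Replacing $b$ by $b\mathbf 1_{B_R}$ in the dynamics does not affect the variables $Z_k$. The resulting chain is the free chain with its noises shifted by predictable vectors $s_j$, where $|s_j|\le hG/\sigma$. Over at most $n_0$ steps,
$$\sum_j|s_j|^2\le\frac1{\gamma L^2}.$$
Under its own law, its log-likelihood ratio with respect to the free chain is $\sum_j\langle s_j,\xi_j\rangle+\frac12\sum_j|s_j|^2$. By the exponential martingale inequality, this exceeds $1$ with probability at most $e^{-\gamma L^2/8}\le h^{10}$. Every bounded nonnegative functional $F$ of these steps therefore satisfies
$$\mathbb EF\le e\,\mathbb E_{\mathrm{free}}F+h^{10}\|F\|_\infty.\tag{A.2}$$

Let $\mathcal F_j$ be the history through step $j$. By (A.1), (A.2) and the bound $Z_k\lesssim h$,
$$\mathbb E[Z_{j+k}\mid\mathcal F_j]\lesssim\begin{cases}h\min\{1,h(kh)^{-3/2}\},&k\le n_0,\\ h^2,&k>n_0.\end{cases}$$
For the second case, first condition on $\mathcal F_{j+k-n_0}$. Summing over $k$ gives
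$$\mathbb E\Big[\sum_{j<k\le N}Z_k\,\Big|\,\mathcal F_j\Big]\lesssim h^{2/3}+Th\lesssim h^{1/2}.\tag{A.3}$$

Under the exact start, the chain is also a noise shift of the free chain started at $(x_0,v_0)$, with first kick $\frac h2b(x_0)$. Using the second bound of (A.1) for $k\le n_0$, we obtain
$$\mathbb E\Big[\sum_{k\le N}Z_k\,\Big|\,x_0\Big]\lesssim\sum_{k\le n_0}\frac hk+Nh^2\lesssim Th.\tag{A.4}$$

Khasminskii's stopping argument turns (A.3) into a tail bound. For small $h$, each $Z_k$ is at most $h^{1/3}$. After any stopping time, the remaining sum exceeds $h^{1/3}$ with conditional probability at most $1/2$. Stopping when the partial sums cross successive multiples of $2h^{1/3}$ gives $\mathbb P(\sum_kZ_k>2jh^{1/3})\le2^{-j}$. Hence
$$\mathbb P\Big(\sum_{k\le N}Z_k>1\Big)\le h^{10}.\tag{A.5}$$

### A.3 Time reversal

We use the fluctuation identity for the energy error (see [20]), which we derive for completeness. Let $K_x(u,u')$ be the density of the velocity update in (2.2). In the variables $u-\frac h2b(x)$ and $u'+\frac h2b(x)$, this update is an Ornstein–Uhlenbeck step, which is reversible for $\varphi$. Therefore
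$$m_+(x,u)K_x(u,u')=m_-(x,u')K_x(-u',-u),\qquad m_-(x,-u)=m_+(x,u).$$

The law $P_n$ of $(x_0,\dots,x_n)$ has density
$$h^{-nd}\,m_-(x_0,u_1)\prod_{k=1}^{n-1}K_{x_k}(u_k,u_{k+1}).$$
Let $P_n^{\mathrm{rev}}$ be the law of the reversed path. The two identities above and (2.5) give
$$\frac{\mathrm dP_n^{\mathrm{rev}}}{\mathrm dP_n}=e^{-\Sigma_n},\qquad\Sigma_n=\sum_{k=1}^nD_k+\frac{h^2}8\big(|b(x_n)|^2-|b(x_0)|^2\big).\tag{A.6}$$

Let $\mathcal E_n$ be the event that steps $1,\dots,n$ are good and $\sum_{k\le n}|D_k|\le1$. This event is invariant under reversal, and $|\Sigma_n|\le2$ on it. Under $P_n^{\mathrm{rev}}$, the pair $(x_n,u_n)$ has law $m_+$. By (A.6), its law under $P_n$, restricted to $\mathcal E_n$, is at most $e^2m_+$. Thus
$$\mathbb P(\mathcal E_n,\ \text{step $n+1$ is not good})\le e^2\,\mathbb P(\text{step $1$ is not good})\le h^{10}.$$
The last inequality holds for large $C_1$, since step $1$ is good whenever $|x_0|\le R/2$ and $|\eta v_0+\sigma\xi_1|\le R/2$. Summing over $n<N$ and adding (A.5) gives $\mathbb P(\mathcal E_N^c)\le h^5$. This proves the first assertion of Lemma 4.3.

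The initial position has law $\mu$ under $P_N$ and law $\nu_N$ under $P_N^{\mathrm{rev}}$. Hence $\nu_N-\mu=a\mu+\rho$, where
$$a(x)=\mathbb E\big[(e^{-\Sigma_N}-1)\mathbf 1_{\mathcal E_N}\mid x_0=x\big],\qquad\|\rho\|_1\le P_N(\mathcal E_N^c)+P_N^{\mathrm{rev}}(\mathcal E_N^c)\le2h^5 .$$
On $\mathcal E_N$ we have $|e^{-\Sigma_N}-1|\le e^2(\sum_kZ_k+h^2G^2)$. So (A.4) gives $\|a\|_\infty\lesssim Th$. ∎

## Appendix B. Ergodicity Uniformly in the Step Size

We prove Lemma 4.4. Write $z=(x,u)$.

*Drift.* Assumption 3.2 implies $c|x|^2-C\le U_0(x)\le C(1+|x|^2)$. For small $\epsilon>0$ and large $C_2$, the function
$$V(z)=U_0(x)+\tfrac12|u|^2+\epsilon\langle x,u\rangle+C_2$$
is comparable to $1+|z|^2$ and has Lipschitz gradient. One increment of (2.2) has mean $h(u,-\gamma u-b)+O(h^2(1+|z|))$ and second moment $O(h+h^2|z|^2)$. For small enough $\epsilon$,
$$
\begin{aligned}
\langle\nabla V,(u,-\gamma u-b)\rangle&=-(\gamma-\epsilon)|u|^2-\langle u,b-\nabla U_0\rangle-\epsilon\gamma\langle x,u\rangle-\epsilon\langle x,b\rangle\\
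&\le-c|z|^2+C.
\end{aligned}
$$
Taylor's inequality gives $QV\le(1-ch)V+Ch$ for small $h$. With $n=\lceil1/h\rceil$, it follows that $Q^nV\le\tau V+K$, where $\tau<1$ and $K$ do not depend on $h$.

*Overlap.* Let $z,z'$ lie in a fixed bounded set, and write $z'-z=(\bar x_0,\bar u_0)$. Take $g_j$ from (5.2) with $k=n$, and put
$$\bar u_j=g_j\bar u_0-\frac{6j(n-j)}{hn(n^2-1)}\bar x_0,\qquad\bar x_j=\bar x_0+h\sum_{i=1}^j\bar u_i .$$
These offsets are uniformly bounded and vanish at $j=n$. Also $|\bar u_j-\bar u_{j-1}|\le Ch$.

Add the offsets to the chain started at $z$. The resulting process starts at $z'$ and follows (2.2) with its noises shifted by
$$s_j=\sigma^{-1}\big[\bar u_j-\eta\bar u_{j-1}+\beta\big(b(x_{j-1}+\bar x_{j-1})-b(x_{j-1})\big)\big].$$
Since $b$ is the sum of a Lipschitz field and a bounded field, $|s_j|\le C\sqrt h$. The chain rule and data processing for relative entropy give $\mathrm{KL}(\delta_zQ^n\|\delta_{z'}Q^n)\le C$. By the Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$, the two endpoints can be coupled to agree with a probability $p_0>0$ independent of $h$.

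*Contraction.* We follow Hairer and Mattingly [11]. Put $J=V(z)+V(z')$ and $J_0=4K/(1-\tau)$. Take $p_0$ for the set $\{V\le J_0\}$, put $\lambda=p_0/(4K)$, and use the metric $\mathbf 1_{z\ne z'}(1+\lambda J)$.

If $J\le J_0$, a maximal coupling gives expected distance at most $1-p_0/2+\lambda\tau J$ after $n$ steps. If $J>J_0$, any coupling gives at most $1+\lambda\frac{1+\tau}2J$. In both cases the distance contracts by a factor below $1$ that does not depend on $h$.

Thus $Q^n$ is a contraction in a $V$-weighted total variation distance on the laws that integrate $V$. This space is complete, so $Q^n$ has a unique fixed point $m_h$ in it. The law $m_hQ$ is another fixed point, so $m_h$ is $Q$-invariant. Also $m_h(V)\le K/(1-\tau)$. The stated rate follows, and convergence from every point gives uniqueness among all invariant laws. ∎

## Appendix C. ReLU Networks

Let $\mathcal N(x)$ be a vector computed from the parameters $x$ and from constants by finitely many additions, multiplications and pairwise maxima. This includes the outputs on a finite data set of networks with ReLU or leaky ReLU units, max pooling, skip connections and clipped weights.

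Let $\mathcal L\ge0$ be a $C^2$ loss whose first two derivatives grow at most polynomially. Let $U$ be the sum of $\mathcal L\circ\mathcal N$ and a Gaussian or Laplace prior potential. Then $U$ is locally Lipschitz and satisfies Assumption 3.1(1).

Choosing one argument in every maximum turns $\mathcal N$ into one of finitely many polynomial maps $P$. Backpropagation makes such a choice and returns $\nabla(\mathcal L\circ P)$. Two locally Lipschitz functions have equal gradients almost everywhere on the set where they agree. The returned field is therefore the true gradient almost everywhere. It has polynomial growth, which gives condition (2).

Now restrict $\mathcal N$ to a line. By induction over the operations, the line splits into a bounded number of intervals, on each of which $\mathcal N$ equals one of the maps $P$. The bound does not depend on the line. Indeed, on an existing interval, the difference between the two arguments of a maximum is a polynomial of bounded degree, so it either vanishes identically or has boundedly many zeros.

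Inside $B_R$, the first two derivatives of every $\mathcal L\circ P$ are bounded by a fixed polynomial in $R$. This controls the variation of the derivative within the intervals and its jumps between them, and so gives condition (3) for $\mathcal L\circ\mathcal N$.

Finally, a convex function has a monotone derivative along each line. Its contribution to condition (3) is at most twice its Lipschitz constant on $B_{R+1}$. This covers the priors, hinge and quantile losses, and $\ell_1$ penalties.

## Appendix D. Lower Bounds

We prove Proposition 3.6 by showing that the chain suppresses Fourier modes slightly above the frequency $1/h$.

*High frequencies of the chain.* Suppose $|b|\le\delta\le1$, and let $K\in[L/h,2L/h]$ be an integer. We claim that
$$|\nu_N(e^{\mathrm iKx})|\le C\delta\,h\,\omega(h)L^2+h^5.\tag{D.1}$$
For $f=e^{\mathrm iKx}$, formula (2.4) gives
$$S^kf=\exp\big(\mathrm iK(x+a_ku)-\tfrac12K^2\operatorname{Var}X_k\big),\qquad\operatorname{Var}X_k\ge c(kh)^3 .$$
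Telescoping and using (2.3), we get
$$Q^Nf=S^Nf+\sum_{k=1}^NQ^{N-k}W_k,\qquad W_k=(e^{-\mathrm iKa_k\alpha b(x)}-1)\,S^kf .$$
Since $Ka_k\le2Lk$,
$$\sum_{k=1}^N\|W_k\|_\sharp\le C\delta\sum_{k\ge1}hL^2k^2e^{-chL^2k^3}\le C\delta .$$

The term $S^Nf$ and the terms with $k>N/2$ are each bounded by $2e^{-cK^2}$. For $k\le N/2$, apply Theorem 3.3 with $G=2$ to the real and imaginary parts of $W_k$. This replaces $m_+(Q^{N-k}W_k)$ by $m_+(W_k)$, at a total cost of at most $C\delta h\omega(h)L^2$.

Under $m_+$, the velocity given $x$ is Gaussian with unit variance. Hence $|m_+(W_k)|\le2e^{-K^2a_k^2/2}\le2e^{-cL^2}$. Summing these bounds proves (D.1).

*Part (a).* Take $U(x)=(\delta/K)\cos Kx$ with $\delta=h^\theta L^{-5}$. The Hölder seminorm of $U'$ is at most $2\delta K^\theta\le1$, and $\omega(h)\le\delta$. Expanding $e^{-U}$ for small $h$ gives
$$|\mu(\cos Kx)|\ge\frac{\delta}{3K}\ge\frac{\delta h}{6L}.$$
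The right-hand side of (D.1) is $o(\delta h/L)$. Hence $\mathrm{TV}(\nu_N,\mu)\ge c\delta h/L$, which proves (a).

*Part (b).* Take $U(x)=\delta|x|$ on $[-\pi,\pi]$ with $\delta=L^{-5}$. Mollifying $U'$ gives $\omega(h)\le C\delta h$. For odd $K$,
$$\int_{-\pi}^\pi e^{-\delta|x|}\cos Kx\,\mathrm dx=\frac{2\delta(1+e^{-\delta\pi})}{\delta^2+K^2},$$
so $\mu(\cos Kx)\ge ch^2L^{-7}$. By (D.1), $|\nu_N(\cos Kx)|\le Ch^2L^{-8}$.

Let $F$ be the average of $\cos Kx$ over the odd integers $K\in[L/h,2L/h]$. Then
$$|F|\le1,\qquad\mu(F^2)\le Ch,\qquad|\mu(F)-\nu_N(F)|\ge ch^2L^{-7}.$$
This gives the total variation bound. For the Hellinger bound, use
$$\nu_N-\mu=(\sqrt{\nu_N}-\sqrt\mu)^2+2\sqrt\mu\,(\sqrt{\nu_N}-\sqrt\mu).$$
Writing $\mathrm H=\mathrm H(\nu_N,\mu)$, we obtain $ch^2L^{-7}\le\mathrm H^2+C\sqrt h\,\mathrm H$. Therefore $\mathrm H^2\ge ch^3L^{-14}$. ∎
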